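\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{Th}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{co}{Corollary}
\newtheorem{pr}{Property}
\newtheorem{Ex}{Example}
\newcommand{\X}{{\cal X}}
\newcommand{\Y}{{\cal Y}}
\newcommand{\E}{{\rm E}}
\newcommand{\e}{{\rm e}}
\newcommand{\Pc}{{\rm P}_{\rm c}}
\newcommand{\Pu}{{\rm P}_{\rm u}}
\newcommand{\Ff}{F_{\rm fb}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\by}{{\bm y}}
\newcommand{\bx}{{\bm x}}
\newcommand{\bu}{{\bm u}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Exponent Function for Correct Decoding with Error Detection on Discrete Memoryless Channels with Input Cost and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Above capacity, a decoder is correct with exponentially small probability. We ask what it costs for the decoder also to know when it is correct. The decoder may abstain, and the probability of a wrong decision must be at most $\e^{-nT}$ times that of a correct one. For every discrete memoryless channel with noiseless feedback and a cost constraint above the minimum cost, we determine the optimal exponent of the correct probability in single-letter form. The result covers all rates $R>0$ and all real $T$, apart from one boundary value of $R+T$.

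For channels with positive transition probabilities and positive capacity we obtain more. Below capacity, the exponent vanishes exactly up to a cost-constrained Burnashev exponent. At $T=0$, error detection is free with feedback on an interval of rates above capacity, whereas without feedback it strictly increases the exponent at every rate above capacity. If the input is also binary, we determine the exponent at $T=0$ without feedback, apart from the same boundary value.
\end{abstract}

\section{Introduction}

At rates above the capacity of a discrete memoryless channel (DMC), the probability of correct decoding decays exponentially. Arimoto \cite{Ar} bounded the exponent from below, and Dueck and K\"orner \cite{DK} found its exact value. Oohama \cite{Oo} determined it under an input cost constraint. Later work treats classical-quantum channels \cite{MO}, the subexponential factor \cite{CN}, and the shape of the exponent at high rates \cite{JT}. Feedback leaves the exponent unchanged \cite{CK82}, \cite{PV}.

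Our question comes from a negative result in \cite{Oo}. That paper compares two moment generating functions of $\log (W/Q)$. In the first, the output distribution $Q$ is optimized. In the second, written $\hat\Omega$ there, $Q$ is the distribution actually induced by the input. The first gives the exact exponent, and the second is shown not to.

The actual output distribution, however, carries information that the optimization discards. Suppose that a code has $M$ messages and that its decoder may abstain. Let $\Pc$ and $\Pu$ be the probabilities of a correct and of a wrong decision. H\"older's inequality on the set of accepted outputs gives, for $\lambda\ge0$,
\[
\Pc\left(\frac{\Pc}{\Pc+\Pu}\right)^{\lambda}
\le M^{-\lambda}\,\E\left[\left(\frac{W^n(Y^n|X^n)}{p_{Y^n}(Y^n)}\right)^{\lambda}\right].
\]
The logarithm of this expectation is the $n$-letter version of $\hat\Omega$, without the cost term. So $\hat\Omega$ limits both how often the decoder is right and how far its decisions can be trusted. This suggests the following question. Above capacity the decoder is rarely right; can it recognize those rare occasions, and at what price in the exponent?

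We require $\Pu\le\varepsilon\e^{-nT}\Pc$ and maximize $\Pc$. The case $T=0$ asks for a small error probability given that a decision is made. Call a channel \emph{positive} if all its transition probabilities are positive. For positive rates and a cost constraint above the minimum cost, our results are as follows.
\begin{itemize}
\item[1.] With feedback, we determine the optimal exponent for every DMC and every real $T$, except at one boundary value of $R+T$ (Theorem \ref{th:fb}). For positive channels it is a single-letter convex program which contains both the exponent of \cite{DK}, \cite{Oo} and Burnashev's exponent \cite{Bu}. It yields an exponential strong converse for the latter (Corollary \ref{co:bur}).
\item[2.] Let the channel be positive with positive capacity, and let $T=0$. With feedback, detection costs nothing on an interval of rates above capacity. Without feedback, it has a strictly positive cost at every rate above capacity (Theorem \ref{th:sep}). Thus feedback does improve the exponent once the decoder must know that it is right.
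\item[3.] For positive binary-input channels and $T=0$, we also determine the exponent without feedback, with the same boundary exception (Theorem \ref{th:bin}).
\end{itemize}
For example, send one bit per use of a binary symmetric channel with crossover probability $0.1$. To first order in the exponent, the best correct probability is $0.9^n$. With error detection it is still $0.9^n$ if there is feedback, and $0.82^n$ if there is none.

Decoding with abstention goes back to Forney \cite{Fo}. The closest work with feedback is that of Nakibo\u{g}lu and Zheng \cite{NZ}. They bound the error exponent when abstention is \emph{rare}, and their bounds meet at Burnashev's value when the abstention exponent is zero. Burnashev's exponent under an average cost constraint is found in \cite{NG}. We study the opposite regime, in which abstention is almost certain. In that regime Ji, Regula and Wilde \cite{JRW} found capacities with entanglement or nonsignalling assistance, without accounting for the probability of a decision. Ji and Regula \cite{JR} found the exponent of that probability in binary hypothesis testing.

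Our feedback code combines two known devices. One is Kudryashov's implicit alarm \cite{Ku}, developed further in \cite{BNZ}, \cite{NGZC}. The other is the confirmation phase of Yamamoto and Itoh \cite{YI}. Our converse counts types as in \cite{CK82} and splits the block at a random time as in \cite{Bu}, \cite{BNRT}. Its new element is that two well-chosen wrong messages can stand in for all the others, even under a hard cost constraint.

\section{Exponent Functions for Decoders That May Abstain}

\subsection{Codes with Input Cost and Feedback}

Let $W$ be a DMC with finite alphabets $\X$ and $\Y$, in which every output letter can be reached from some input. Write $W_x=W(\cdot|x)$. If $W$ is positive, set $\kappa:=-\log\min_{x,y}W(y|x)$. Logarithms are natural.

Let $c:\X\to[0,\infty)$ be a cost function with minimum $\Gamma_0$ and maximum $\Gamma_{\max}$. \emph{Throughout the paper, $R>0$ and $\Gamma>\Gamma_0$.} The capacity $C(\Gamma)$ is the maximum of $I(X;Y)$ over inputs with $\E c(X)\le\Gamma$.

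A feedback code of length $n$ has $M$ equiprobable messages. For message $k$, the input at time $t$ is $\varphi_t(k,y^{t-1})$, and we require
\[
\sum_{t=1}^n c(\varphi_t(k,y^{t-1}))\le n\Gamma\quad\mbox{for all $k$ and all }\by\in\Y^n .
\]
A code without feedback is one in which $\varphi_t$ depends only on $k$; its codewords are written $\bx(k)$. Different messages may share a codeword. Set
\[
W(\by\|k):=\prod_{t=1}^nW(y_t|\varphi_t(k,y^{t-1})).
\]
The decoder $\psi$ maps $\by$ either to a message, in which case $\by$ is \emph{accepted}, or to an abstention. For accepted $\by$, set $\nu(\by):=W(\by\|\psi(\by))/M$. Then
\[
\Pc=\sum_{\by\ {\rm accepted}}\nu(\by),\qquad
\Pu=\frac1M\sum_{\by\ {\rm accepted}}\ \sum_{k\ne\psi(\by)}W(\by\|k).
\]
We use the standard estimates on types \cite[Ch.~2]{CK}. The symbol $\poly(n)$ denotes a factor bounded by a power of $n+1$ that depends only on the alphabets.

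\subsection{Problem Set-up and Previous Results}

Fix $\varepsilon\in(0,1]$; no result depends on its value. For real $T$, call a code \emph{admissible} if
\begin{equation}
M\ge\e^{nR},\qquad \Pu\le\varepsilon\,\e^{-nT}\Pc. \label{eq:adm}
\end{equation}
Let $\Ff^{(n)}(R,T,\Gamma)$ be the infimum of $-\frac1n\log\Pc$ over admissible feedback codes. Define $F^{(n)}(R,T,\Gamma)$ in the same way for codes without feedback. These values are $+\infty$ if (\ref{eq:adm}) forces $\Pc=0$.

For a distribution $q$ of $(X,Y)$, let $D(q):=D(q_{Y|X}\|W|q_X)$ and $I(q):=I_q(X;Y)$. Set
\begin{equation}
G(R,\Gamma):=\min_{q:\ \E_qc(X)\le\Gamma}\big\{D(q)+[R-I(q)]^+\big\}. \label{eq:G}
\end{equation}

\begin{Th}[Dueck and K\"orner \cite{DK}, Oohama \cite{Oo}]
Without feedback and without the condition on $\Pu$, the optimal exponent of $\Pc$ is $G(R,\Gamma)$.
\end{Th}

It is immediate from (\ref{eq:G}) that $0<G(R,\Gamma)\le R-C(\Gamma)$ when $R>C(\Gamma)$.

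\section{Main Results}

Let $W$ be positive. Let ${\cal Q}$ be the set of distributions $q$ of $(S,U,V,X,Y)$ on $\{1,2\}\times\X^3\times\Y$ such that $V=X$ whenever $S=1$. Define
\begin{align*}
D(q)&:=\E_q\log\frac{q(Y|S,U,V,X)}{W(Y|X)}, &
I(q)&:=q(S=1)\,I_q(X;Y|U,S=1),\\
L_U(q)&:=\E_q\log\frac{W(Y|X)}{W(Y|U)}, &
L_V(q)&:=\E_q\log\frac{W(Y|X)}{W(Y|V)}.
\end{align*}
We regard a distribution of $(U,X,Y)$ as a member of ${\cal Q}$ with $S=1$. If $U$ is constant, $D$ and $I$ have their earlier meanings. Set
\begin{equation}
\Ff(R,T,\Gamma):=\min_q\big\{D(q)+[R-I(q)]^+\big\}, \label{eq:F}
\end{equation}
where $q\in{\cal Q}$ is subject to
\begin{equation}
\E_qc(X),\ \E_qc(U),\ \E_qc(V)\le\Gamma,\qquad L_U(q)\ge R+T,\qquad L_V(q)\ge T. \label{eq:con}
\end{equation}
An empty minimum is $+\infty$. Finally, let $L_{\max}(\Gamma)$ be the maximum of $L_U(q)$ subject to $\E_qc(X)\le\Gamma$ and $\E_qc(U)\le\Gamma$.

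Here $X$ is the input of the decoded message and $U$ is that of a typical wrong message. The variable $V$ is the input of a closest rival, which matches the decoded message in phase $S=1$ and separates from it in phase $S=2$.

\begin{pr}\label{pr:basic}
Let $W$ be positive.
\begin{itemize}
\item[a)] For $\rho\in[0,1]$, the function $D-\rho I$ is continuous and convex on ${\cal Q}$. Hence (\ref{eq:F}) is a convex program.
\item[b)] The constraints (\ref{eq:con}) are feasible if and only if $R+T\le L_{\max}(\Gamma)$. If this inequality is strict, every feasible $q$ is a limit of rational distributions that have $0<q(S=1)<1$ and satisfy (\ref{eq:con}) strictly.
\item[c)] $\Ff(R,T,\Gamma)\ge G(R,\Gamma)$, with equality if $T\le-R$.
\end{itemize}
\end{pr}

The proof is in Appendix \ref{ap:basic}. Our main result is the following.

\begin{Th}\label{th:fb}
Let $T$ be real.
\begin{itemize}
\item[a)] If $W$ is positive and $R+T\ne L_{\max}(\Gamma)$, then
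\[
\lim_{n\to\infty}\Ff^{(n)}(R,T,\Gamma)=\Ff(R,T,\Gamma).
\]
The bound $\liminf_n\Ff^{(n)}\ge\Ff$ also holds when $R+T=L_{\max}(\Gamma)$.
\item[b)] If $W$ is not positive, the limit equals $G(R,\Gamma)$ and is achieved by codes with $\Pu=0$.
\end{itemize}
\end{Th}

Without a cost constraint, the exponent also has a form like Arimoto's. For $\rho\in[0,1]$ and $\lambda\ge0$, set
\[
J^{(\rho,\lambda)}:=\max_{u\in\X}\max_{P}\ \log\sum_yW(y|u)^{-\lambda}\Big[\sum_xP(x)W(y|x)^{\frac{1+\lambda}{1-\rho}}\Big]^{1-\rho},
\]
where $P$ ranges over input distributions. At $\rho=1$ the last factor is read as $\max_xW(y|x)^{1+\lambda}$.

\begin{pro}\label{pro:dual}
If $W$ is positive and $\Gamma\ge\Gamma_{\max}$, then
\[
\Ff(R,T,\Gamma)=\sup_{0\le\rho\le1,\ 0\le\lambda\le\sigma}\Big\{(\rho+\lambda)R+\sigma T-\max\big(J^{(\rho,\lambda)},J^{(0,\sigma)}\big)\Big\}.
\]
\end{pro}

The choice $\lambda=\sigma=0$ gives Arimoto's exponent.

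We next find where $\Ff$ vanishes. Let $C_1(\Gamma)$ be the maximum of $\E D(W_X\|W_V)$ over distributions of $(X,V)$ with $\E c(X)\le\Gamma$ and $\E c(V)\le\Gamma$. For $R\le C(\Gamma)$, set
\[
T_{\rm B}(R,\Gamma):=\max\big\{(1-\theta)C_1(\Gamma_2):\ \theta C(\Gamma_1)\ge R,\ \theta\Gamma_1+(1-\theta)\Gamma_2\le\Gamma\big\},
\]
where $\theta\in[0,1]$ and $\Gamma_1,\Gamma_2\in[\Gamma_0,\Gamma_{\max}]$. Without a cost constraint this is Burnashev's exponent $C_1(1-R/C)$.

\begin{co}\label{co:bur}
Let $W$ be positive and $R\le C(\Gamma)$. Then $\Ff(R,T,\Gamma)=0$ if and only if $T\le T_{\rm B}(R,\Gamma)$. If feedback codes have $M\ge\e^{nR}$ and $\Pu\le\e^{-nT}$ for some $T>T_{\rm B}(R,\Gamma)$, their abstention probability tends to one exponentially fast.
\end{co}

The next theorem answers the question in the introduction.

\begin{Th}\label{th:sep}
Let $W$ be positive and $C(\Gamma)>0$.
\begin{itemize}
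\item[a)] There is $R_1>C(\Gamma)$ such that $\lim_n\Ff^{(n)}(R,0,\Gamma)=G(R,\Gamma)$ for $C(\Gamma)<R<R_1$.
\item[b)] For every $R>C(\Gamma)$, we have $\liminf_nF^{(n)}(R,0,\Gamma)>G(R,\Gamma)$.
\end{itemize}
\end{Th}

For binary inputs we can evaluate the loss in part b). For a distribution $q$ of $(U,X,Y)$, let $\Pi(q)$ be the set of distributions with the same $(U,X)$ and $(U,Y)$ marginals. For $\alpha\ge1$, set
\[
w(q):=\E_q\log W(Y|X),\qquad
\phi_\alpha(q):=\max_{q'\in\Pi(q)}\{\alpha w(q')-I(q')\},\qquad
I_W(q):=w(q)-\phi_1(q).
\]
Then $I_W\le I$. The quantity $I_W$ is the LM rate of mismatched decoding with the power of the metric fixed at one; see \cite{SGSM}, \cite{MG}. Define
\begin{equation}
F(R,\Gamma):=\min\big\{D(q)+[R-I_W(q)]^+:\ \E_qc(X),\E_qc(U)\le\Gamma,\ L_U(q)\ge R\big\}, \label{eq:Fnf}
\end{equation}
where $q$ ranges over distributions of $(U,X,Y)$.

\begin{Th}\label{th:bin}
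Let $W$ be positive and $R\ne L_{\max}(\Gamma)$. Then $\limsup_nF^{(n)}(R,0,\Gamma)\le F(R,\Gamma)$. If $|\X|=2$, then $\lim_nF^{(n)}(R,0,\Gamma)=F(R,\Gamma)$.
\end{Th}

We do not determine the exponent without feedback for general $T$ or for larger input alphabets.

\section{Proof of the Results with Feedback}

We begin with the converse. The first lemma selects the typical wrong message.

\begin{lm}\label{lm:typ}
For any admissible code with $\Pc>0$, there are a message $k_0$ and a set ${\cal D}$ of accepted outputs such that $\nu({\cal D})\ge\Pc/8$ and, for all $\by\in{\cal D}$,
\begin{align}
\sum_{k\ne\psi(\by)}W(\by\|k)&\le2\e^{-nT}\,W(\by\|\psi(\by)), \label{eq:odds}\\
W(\by\|k_0)&\le8\e^{-n(R+T)}\,W(\by\|\psi(\by)). \label{eq:k0}
\end{align}
\end{lm}

{\it Proof:} By (\ref{eq:adm}) and Markov's inequality, the accepted outputs satisfying (\ref{eq:odds}) have $\nu$-mass at least $\Pc/2$. Fix such an output. At least half of the $M-1$ wrong messages have likelihood at most $4\e^{-nT}W(\by\|\psi(\by))/(M-1)$. Since $M\ge2$, at least $M/4$ messages satisfy (\ref{eq:k0}) in place of $k_0$. Averaging over the $M$ possible choices of $k_0$ proves the lemma. \done

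\begin{pro}\label{pro:conv}
Let $W$ be positive. For any admissible feedback code with $\Pc>0$, there is $q\in{\cal Q}$ that satisfies (\ref{eq:con}) up to errors $O(1/n)$, uniformly in the code, and for which
\[
\Pc\le\poly(n)\exp\{-n(D(q)+[R-I(q)]^+)\}.
\]
\end{pro}

{\it Proof:} Take $k_0$ and ${\cal D}$ from Lemma \ref{lm:typ}. Given $y^t$, divide the messages $k$ into classes according to the joint type of $(\varphi_i(k,y^{i-1}),y_i)_{i\le t}$. At time $0$ all messages form one class. There are at most $\poly(n)$ classes, and messages in the same class have the same accumulated cost and likelihood.

For $\by\in{\cal D}$, let $\tau(\by)$ be the first time at which $\psi(\by)$ is alone in its class, or $n$ if there is no such time. Fix a value $\tau\in\{1,\dots,n\}$ that carries at least a fraction $1/n$ of $\nu({\cal D})$, and keep only the outputs with this value. They have two properties.
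\begin{itemize}
\item[i)] $\psi(\by)$ belongs to a list ${\cal L}(y^\tau)$ of size at most $\poly(n)$. If $\tau<n$, the list consists of the messages that are alone in their classes at time $\tau$. If $\tau=n$, it is $\{\psi(\by)\}$.
\item[ii)] At time $\tau-1$, the class of $\psi(\by)$ contains another message.
\end{itemize}

For any $k$ and $\by$, let $k_1=k_1(k,y^{\tau-1})$ be the smallest other message in the class of $k$ at time $\tau-1$, or $k$ itself if there is none. Define $z_t=(s_t,u_t,v_t,x_t)$ by
\[
x_t=\varphi_t(k,y^{t-1}),\qquad u_t=\varphi_t(k_0,y^{t-1}),\qquad
(s_t,v_t)=\begin{cases}(1,x_t),&t\le\tau,\\(2,\varphi_t(k_1,y^{t-1})),&t>\tau.\end{cases}
\]
Note that $z_t$ is a function of $(k,y^{t-1})$. Among the outputs kept, choose a subset ${\cal E}$ with $\nu({\cal E})\ge\Pc/\poly(n)$ on which $(z_t,y_t)_{t\le n}$, formed with $k=\psi(\by)$, has a fixed joint type $q\in{\cal Q}$.

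We check (\ref{eq:con}). The cost constraints for $\psi(\by)$ and $k_0$ give $\E_qc(X),\E_qc(U)\le\Gamma$. By (\ref{eq:k0}), $nL_U(q)\ge n(R+T)-\log8$. By ii), $k_1$ is a wrong message. The sequence $(v_t)$ has the same total cost and likelihood as the inputs of $k_1$, except for the term at time $\tau$. The cost constraint for $k_1$ and (\ref{eq:odds}) therefore give
\[
n\E_qc(V)\le n\Gamma+\Gamma_{\max},\qquad nL_V(q)\ge nT-\log2-\kappa .
\]

It remains to bound $\nu({\cal E})$. Define the conditional distributions of $q$ arbitrarily where the condition has probability zero. For $\by\in{\cal E}$ and $k=\psi(\by)$,
\begin{align}
W(\by\|k)&=\e^{-nD(q)}\prod_{t=1}^nq(y_t|z_t) \label{eq:id1}\\
&=\e^{-n(D(q)-I(q))}\prod_{t\le\tau}q(y_t|S=1,U=u_t)\prod_{t>\tau}q(y_t|z_t). \label{eq:id2}
\end{align}
For each $k$, the product in (\ref{eq:id1}) sums to one over $\by\in\Y^n$. Hence $\nu({\cal E})\le\e^{-nD(q)}$.

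In (\ref{eq:id2}), the second product sums to one over $y_{\tau+1},\dots,y_n$ for each $(k,y^\tau)$. The first product does not depend on $k$ and sums to one over $y^\tau$. By i), only $k\in{\cal L}(y^\tau)$ contribute. Hence
\[
\nu({\cal E})\le\poly(n)M^{-1}\e^{-n(D(q)-I(q))}.
\]
The two bounds together prove the proposition. \done

For the direct part we need a conditional version of the codes of Dueck and K\"orner. Positivity of $W$ is not required here.

\begin{lm}\label{lm:inner}
Let $q$ be a joint type of $(U,X,Y)$ of length $m$ with $D(q)<\infty$. Let $\bu$ have type $q_U$, and let $N\ge1$ be an integer. There are words $\bm a_1,\dots,\bm a_N$, each having joint type $q_{UX}$ with $\bu$, a set ${\cal A}\subseteq\Y^m$, and a map $g:{\cal A}\to\{1,\dots,N\}$ such that $(\bu,\bm a_{g(\by)},\by)$ has type $q$ for all $\by\in{\cal A}$, and
\[
\frac1N\sum_{\by\in{\cal A}}W^m(\by|\bm a_{g(\by)})\ge\frac{\e^{-mD(q)}}{\poly(m)}\min\Big\{1,\frac{\e^{mI(q)}}N\Big\}.
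\]
\end{lm}

{\it Proof:} Draw the words independently and uniformly from those having joint type $q_{UX}$ with $\bu$. At least $\e^{mH_q(Y|U)}/\poly(m)$ sequences $\by$ have joint type $q_{UY}$ with $\bu$. A given word completes such a pair to the type $q$ with probability $\pi\ge\e^{-mI(q)}/\poly(m)$. So some word does with probability at least $\frac12\min\{1,N\pi\}$.

Let ${\cal A}$ be the set of completed sequences, and let $g(\by)$ index a completing word. Fix words for which $|{\cal A}|$ is at least its mean. Each term of the sum equals $\e^{mw(q)}$, and $H_q(Y|U)+w(q)=I(q)-D(q)$. \done

\begin{pro}\label{pro:dir}
Let $W$ be positive. Suppose that $q\in{\cal Q}$ is rational, satisfies (\ref{eq:con}) strictly, and has $\theta:=q(S=1)\in(0,1)$. Then
\[
\limsup_{n\to\infty}\Ff^{(n)}(R,T,\Gamma)\le D(q)+[R-I(q)]^+ .
\]
\end{pro}

{\it Proof:} Take $\delta>0$ so small that $L_U(q)\ge R+T+3\delta$ and $L_V(q)\ge T+\delta$. Fix a large common multiple $m$ of the denominators of $q$, and an integer $N$ with $\e^{m(R+\delta)}\le N\le\e^{m(R+2\delta)}$. Set $B=\lfloor n/m\rfloor$. Messages are strings $(k_1,\dots,k_B)\in\{1,\dots,N\}^B$, so $M\ge\e^{nR}$ for large $n$.

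Phase 1 consists of $B$ blocks of length $\theta m$. Apply Lemma \ref{lm:inner} to $q_{UXY|S=1}$ at this length to obtain $\bu$, $\bm a_1,\dots,\bm a_N$, ${\cal A}$ and $g$. Phase 2 consists of $B$ blocks of length $(1-\theta)m$. Fix words $(\bu',\bm v',\bx')$ of that length with joint type $q_{UVX|S=2}$. Let ${\cal A}'$ be the set of outputs completing them to the type $q_{UVXY|S=2}$. In the last $n-Bm$ uses a cheapest letter is sent and the output is ignored.

{\it Encoder.} Block $j$ of phase 1 \emph{succeeds} if its output $\by_j$ lies in ${\cal A}$ and $g(\by_j)=k_j$. The encoder sends $\bm a_{k_j}$ in block $j$ if all earlier blocks succeeded, and sends $\bu$ otherwise. If all $B$ blocks succeed, it sends $\bx'$ in every block of phase 2. If the first failure is in block $j$, it sends $\bm v'$ in the first $j$ blocks of phase 2 and $\bu'$ in the other $B-j$.

In the first case the two phases cost $Bm\,\E_qc(X)$. In the second they cost
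\[
jm\,\E_qc(V)+(B-j)m\,\E_qc(U),
\]
because $V=X$ when $S=1$. So the cost constraint holds along every output sequence.

{\it Decoder.} Accept if all blocks of phase 1 lie in ${\cal A}$ and all blocks of phase 2 lie in ${\cal A}'$. In that case output $(g(\by_1),\dots,g(\by_B))$.

Fix an accepted $\by$, and let $k$ first differ from $\psi(\by)$ in position $j$. There are at most $N^{B-j+1}$ such messages. Consider the ratio $W(\by\|k)/W(\by\|\psi(\by))$. The first $j-1$ blocks contribute $1$ to it, and block $j$ contributes at most $\e^{m\kappa}$. In every later block the joint type of the two inputs and the output is prescribed by $q$. Therefore
\begin{align*}
\sum_{k\ne\psi(\by)}\frac{W(\by\|k)}{W(\by\|\psi(\by))}
&\le\sum_{j=1}^BN^{B-j+1}\e^{m\kappa}\e^{-m[jL_V(q)+(B-j)L_U(q)]}\\
&\stackrel{\rm(a)}{\le}BN\e^{m\kappa}\e^{-Bm(T+\delta)}
\stackrel{\rm(b)}{\le}\varepsilon\e^{-nT}.
\end{align*}
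Step (a) uses the choice of $\delta$ and $N$. Step (b) holds for large $n$, since $m$ and $N$ are fixed. Thus the code is admissible.

The probability $\Pc$ is a product over blocks. Lemma \ref{lm:inner} bounds the factors of phase 1, and the usual estimate for the probability of a conditional type class bounds those of phase 2. This gives
\[
\Pc\ge\Big(\poly(m)^{-1}\exp\{-m(D(q)+[R+2\delta-I(q)]^+)\}\Big)^B .
\]
Let $n\to\infty$, then $m\to\infty$, and then $\delta\to0$. \done

{\it Proof of Theorem \ref{th:fb}:} In part a), the lower bound follows from Proposition \ref{pro:conv}, because ${\cal Q}$ is compact and all the functions involved are continuous. If (\ref{eq:con}) is infeasible, the same argument shows that $\Pc=0$ for all large $n$. The upper bound follows from Proposition \ref{pro:dir} and Property \ref{pr:basic}.

For the converse in part b), restrict the accepted outputs to one joint type $q$ of the output and the input of the decoded message. Identities (\ref{eq:id1}) and (\ref{eq:id2}), with $\tau=n$ and $U$ constant, give $\Pc\le\poly(n)\e^{-nG(R,\Gamma)}$. This is the argument of \cite{CK82}.

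For the direct part, take $q$ with $\E_qc(X)<\Gamma$ that nearly attains (\ref{eq:G}). It can be obtained by mixing a minimizer with the input-output distribution of a cheapest letter. In the first $n-1$ uses apply Lemma \ref{lm:inner} with $U$ constant, $N=\lceil\e^{nR}\rceil$, and types that converge to $q$ within its support. Choose $x,u,y_0$ with $W(y_0|x)>0=W(y_0|u)$. In the last use, send $x$ if $g$ has returned the right message and $u$ otherwise. Accept the value of $g$ only if $y_0$ is received. Then $\Pu=0$, the cost constraint holds for large $n$, and $\Pc$ loses only the factor $W(y_0|x)$. \done

The remaining proofs use the following construction. Given a distribution $q$ of $(X,Y)$, let $q^\circ\in{\cal Q}$ have $S=1$, with $U$ distributed as $X$ and independent of $(X,Y)$. Then $D$ and $I$ are unchanged, $L_V(q^\circ)=0$, and
\begin{equation}
L_U(q^\circ)=I(q)+D(q_X\times q_Y)-D(q). \label{eq:circ}
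\end{equation}

{\it Proof of Corollary \ref{co:bur}:} We have $\Ff=0$ exactly when some feasible $q$ has $D(q)=0$ and $I(q)\ge R$. Given such a $q$, set $\theta=q(S=1)$ and $\Gamma_1=\E_q[c(X)|S=1]$. Let $\Gamma_2$ be the larger of $\E_q[c(X)|S=2]$ and $\E_q[c(V)|S=2]$, or $\Gamma_0$ if $\theta=1$. Then $\theta\Gamma_1+(1-\theta)\Gamma_2\le\Gamma$. Since $D(q)=0$, we have $R\le I(q)\le\theta C(\Gamma_1)$ and $T\le L_V(q)\le(1-\theta)C_1(\Gamma_2)$. So $T\le T_{\rm B}$.

Conversely, let $T\le T_{\rm B}$, and let $(\theta,\Gamma_1,\Gamma_2)$ attain $T_{\rm B}$. On $S=1$ use $(P\times W)^\circ$, where $P$ attains $C(\Gamma_1)$. On $S=2$ use a pair $(X,V)$ attaining $C_1(\Gamma_2)$, with $U=V$ and $Y\sim W_X$. Then $D=0$, $I\ge R$ and $L_V=T_{\rm B}$, while (\ref{eq:circ}) gives $L_U\ge R+T_{\rm B}$.

For the last claim, take $T'\in(T_{\rm B},T)$. Either $\Pc\le\e^{-n(T-T')}$, or $\Pu\le\e^{-nT'}\Pc$. In the second case Theorem \ref{th:fb}, with $\varepsilon=1$, gives $\Pc\le\e^{-n(\Ff(R,T',\Gamma)-o(1))}$. Hence $\Pc+\Pu$ decays exponentially. \done

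{\it Proof of Theorem \ref{th:sep} part a):} Let $q_R$ attain (\ref{eq:G}). If $L_U(q_R^\circ)>R$, then $R<L_{\max}(\Gamma)$ and $q_R^\circ$ is feasible for $T=0$. The claim at rate $R$ then follows from Theorem \ref{th:fb} and Property \ref{pr:basic} c).

Suppose instead that $L_U(q_R^\circ)\le R$ along a sequence $R\downarrow C(\Gamma)$. Since $G(R,\Gamma)\to0$, a limit point $q$ of $q_R$ has $D(q)=0$ and $I(q)\ge C(\Gamma)\ge L_U(q^\circ)$. By (\ref{eq:circ}), $D(q_X\times q_Y)=0$, so $W_x=q_Y$ on the support of $q_X$. Then $I(q)=0$, which contradicts $C(\Gamma)>0$. \done

\section{Equivalence of Two Forms of the Exponent Function}

{\it Proof of Proposition \ref{pro:dual}:} We can write
\[
\Ff=\min_{q\in{\cal Q}}\ \sup_{\rho\in[0,1],\ \lambda,r\ge0}\big\{D+\rho(R-I)+\lambda(R+T-L_U)+r(T-L_V)\big\}.
\]
The expression is affine in the multipliers, and it is continuous and convex on the compact convex set ${\cal Q}$. By the minimax theorem we may exchange the two operations. Set $\sigma=\lambda+r$. It remains to maximize $\rho I+\lambda L_U+rL_V-D$ over ${\cal Q}$. This function is an average of its conditional values on the events $\{S=1,U=u\}$ and $\{S=2,U=u,V=v,X=x\}$. So we may put all the mass on one such event.

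On an event of the first kind, set $A(x,y)=W(y|x)^{1+\lambda}W(y|u)^{-\lambda}$. The function equals
\[
H_q(Y)-(1-\rho)I_q(X;Y)+\E_q\log A(X,Y).
\]
Write $I_q(X;Y)=\min_PD(q_{X|Y}\|P|q_Y)$. Maximizing first over $q_{X|Y}$ and then over $q_Y$, each time by Gibbs' inequality, gives $\max_P\log\sum_y[\sum_xP(x)A(x,y)^{1/(1-\rho)}]^{1-\rho}$. For $\rho=1$ it gives $\log\sum_y\max_xA(x,y)$. The maximum over $u$ is $J^{(\rho,\lambda)}$.

On an event of the second kind, maximizing over the distribution of $Y$ gives
\[
\log\sum_yW(y|x)^{1+\sigma}W(y|u)^{-\lambda}W(y|v)^{-r}.
\]
By H\"older's inequality, the maximum over $(u,v,x)$ is attained with $u=v$. It therefore equals $J^{(0,\sigma)}$. \done

\section{Channels without Feedback}

In this section $W$ is positive and $T=0$. By (\ref{eq:odds}), every output in the set ${\cal D}$ of Lemma \ref{lm:typ} satisfies
\begin{equation}
\sum_kW^n(\by|\bx(k))\le3W^n(\by|\bx(\psi(\by))). \label{eq:three}
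\end{equation}
We use Marton's inequality \cite{Ma} in the following form. If $f:\Y^n\to\mathbb R$ changes by at most $\kappa$ when one coordinate changes, then for all distributions $\mu$ on $\Y^n$ and $Q$ on $\Y$,
\begin{equation}
|\E_\mu f-\E_{Q^n}f|\le\kappa\sqrt{nD(\mu\|Q^n)/2}. \label{eq:marton}
\end{equation}

{\it Proof of Theorem \ref{th:sep} part b):} Write $G=G(R,\Gamma)$. By Property \ref{pr:basic} a) and the minimax theorem, there is $\rho\in[0,1]$ with
\begin{equation}
G=\min_{q:\ \E_qc(X)\le\Gamma}\{D(q)+\rho(R-I(q))\}. \label{eq:saddle}
\end{equation}
Since $G>0$, we have $\rho>0$.

Suppose that admissible codes achieve $\Pc\ge\e^{-n(G+o(1))}$ along a subsequence. Choose ${\cal E}\subseteq{\cal D}$ with $\nu({\cal E})\ge\Pc/\poly(n)$ on which $(\bx(\psi(\by)),\by)$ has a fixed joint type $q=q_n$. Let $Q=q_Y$, and define $\delta_n\ge0$ by $|{\cal E}|=\e^{n(H(Q)-\delta_n)}$. Then
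\[
\nu({\cal E})\le\e^{-nD(q)},\qquad
\nu({\cal E})=|{\cal E}|\e^{nw(q)}/M\le\e^{-n(D(q)+R-I(q)+\delta_n)}.
\]
It follows that $D(q)+\rho(R-I(q))+\rho\delta_n\le G+o(1)$. So $\delta_n\to0$, and along a further subsequence $q_n$ converges to a minimizer $q_*$ of (\ref{eq:saddle}).

Let $\bm Y$ be uniform on ${\cal E}$, and let $K=\psi(\bm Y)$. Fix $\eta\in(0,1)$. Obtain $\bm Y'$ by replacing each coordinate of $\bm Y$, independently with probability $\eta$, by a fresh sample from $Q$. The expected joint type of $(\bx(K),\bm Y')$ is
\[
q^\eta:=(1-\eta)q+\eta\,q_X\times q_Y.
\]
Resampling takes the channel $q_{Y|X}$ to $q^\eta_{Y|X}$. Apply data processing, conditionally on $K$, to the divergence of the law of $\bm Y$ from $q_{Y|X}^n(\cdot|\bx(K))$. This gives
\[
nH_{q^\eta}(Y|X)-H(\bm Y'|K)\le nH_q(Y|X)-H(\bm Y|K).
\]
Also $H(K)+H(\bm Y|K)=n(H(Q)-\delta_n)$ and $H(\bm Y')\le nH(Q)$. Hence
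\begin{equation}
H(K|\bm Y')\ge n\big[H_{q^\eta}(Y|X)-H_q(Y|X)-\delta_n\big]. \label{eq:equiv}
\end{equation}
For $f(\by):=\log\sum_kW^n(\by|\bx(k))$ we obtain
\begin{align*}
nw(q)+\log3&\stackrel{\rm(a)}{\ge}\E f(\bm Y)
\stackrel{\rm(b)}{\ge}\E f(\bm Y')-n\kappa\sqrt{2\delta_n}\\
&\stackrel{\rm(c)}{\ge}H(K|\bm Y')+nw(q^\eta)-n\kappa\sqrt{2\delta_n}\\
&\stackrel{\rm(d)}{\ge}n\big[w(q)+D(q)-D(q^\eta)-\delta_n-\kappa\sqrt{2\delta_n}\big].
\end{align*}
Step (a) is (\ref{eq:three}). Step (b) applies (\ref{eq:marton}) twice: the law of $\bm Y$ has divergence $n\delta_n$ from $Q^n$, and resampling cannot increase it. Step (c) is Gibbs' inequality for the posterior of $K$ given $\bm Y'$. Step (d) is (\ref{eq:equiv}). In the limit,
\begin{equation}
D(q_*^\eta)\ge D(q_*)\quad\mbox{for all }\eta\in(0,1). \label{eq:contra}
\end{equation}

If $q_*$ vanishes at a point where the product of its marginals does not, the right derivative of $D(q_*^\eta)$ at $\eta=0$ is $-\infty$. This contradicts (\ref{eq:contra}). Otherwise $q_*^\eta$ is feasible in (\ref{eq:saddle}) for small $\eta$ of either sign. Stationarity, and the convexity of $\eta\mapsto I(q_*^\eta)$, then give
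\[
\frac{\rm d}{{\rm d}\eta}D(q_*^\eta)\Big|_{\eta=0}=\rho\frac{\rm d}{{\rm d}\eta}I(q_*^\eta)\Big|_{\eta=0}\le-\rho I(q_*).
\]
Comparison with a capacity-achieving distribution in (\ref{eq:saddle}) shows that $I(q_*)\ge C(\Gamma)>0$. So the derivative is negative, which again contradicts (\ref{eq:contra}). \done

We now prepare the proof of Theorem \ref{th:bin}. The set $\Pi(q)$ is a nonempty polytope in which $q$ enters only through the right-hand sides of linear equations. It therefore varies continuously with $q$, and so does $I_W(q)$.

Let $q_\alpha$ attain $\phi_\alpha(q)$. On $\Pi(q)$ the objective is joint entropy plus a linear function. So $q_\alpha$ is positive wherever $q(u,x)q(u,y)>0$, and at those points the Lagrange conditions give
\begin{equation}
f_\alpha(u,x,y):=\frac{q_\alpha(x|u,y)}{q(x|u)}=a_\alpha(u,x)\,b_\alpha(u,y)\,W(y|x)^\alpha \label{eq:scale}
\end{equation}
for some positive $a_\alpha,b_\alpha$. Averaging the logarithm under $q_\alpha$ shows that $\E_q\log(a_\alpha b_\alpha)=-\phi_\alpha(q)$. Hence, if $(\bu,\bx)$ has type $q_{UX}$ and $(\bu,\by)$ has type $q_{UY}$,
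\begin{equation}
\prod_{t=1}^nf_\alpha(u_t,x_t,y_t)=\e^{-n\phi_\alpha(q)}W^n(\by|\bx)^\alpha. \label{eq:prod}
\end{equation}

\begin{lm}\label{lm:bin}
Let $|\X|=2$. Fix $\bu$ and a nonempty finite family of words $\bx(k)$ with $q(u_t,x_t(k))>0$ for all $t$ and $k$. Set $g_\alpha(\by):=\sum_k\prod_tf_\alpha(u_t,x_t(k),y_t)$. If $\bm Y$ has distribution $\prod_tq(y_t|u_t)$, then
\[
\E\big[g_\alpha(\bm Y)/g_1(\bm Y)\big]\le1\quad\mbox{for all }\alpha\ge1 .
\]
\end{lm}

The proof is in Appendix \ref{ap:bin}.

{\it Proof of Theorem \ref{th:bin}:} If $R>L_{\max}(\Gamma)$, both sides are infinite by Theorem \ref{th:fb}. So let $R<L_{\max}(\Gamma)$.

We first prove the direct part. As in Property \ref{pr:basic} b), it suffices to consider types $q=q_n$ converging to a distribution that satisfies the constraints of (\ref{eq:Fnf}) strictly. Fix $\bu$ of type $q_U$ and $\delta>0$. Let $M=\lceil\e^{nR}\rceil$ and $M'=\lceil\e^{n(\min\{R,I_W(q)\}-\delta)}\rceil$. Draw $M'$ codewords independently and uniformly from those having joint type $q_{UX}$ with $\bu$. Map all other messages to $\bu$.

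Following Forney's rule \cite{Fo}, output $k\le M'$ if $(\bu,\bx(k),\by)$ has type $q$ and
\begin{equation}
\sum_{k'\ne k}\frac{W^n(\by|\bx(k'))}{W^n(\by|\bx(k))}\le\frac\varepsilon2. \label{eq:forney}
\end{equation}
At most one $k$ qualifies, and every code of this form is admissible.

Condition on $\bx(k)$ and $\by$ such that $(\bu,\bx(k),\by)$ has type $q$. Summing over joint types shows that each other random codeword has expected likelihood at most $\poly(n)\e^{n\phi_1(q)}$. So the left side of (\ref{eq:forney}) has mean at most
\[
\poly(n)(M'-1)\e^{-nI_W(q)}+M\e^{-nL_U(q)},
\]
which tends to zero. Thus (\ref{eq:forney}) holds with conditional probability tending to one, and some code has $\Pc\ge(M'/M)\e^{-nD(q)}/\poly(n)$. Letting $\delta\to0$ proves the direct part.

For the converse, let $|\X|=2$. Apply Lemma \ref{lm:typ} and set $\bu=\bx(k_0)$. Choose ${\cal E}\subseteq{\cal D}$ with $\nu({\cal E})\ge\Pc/\poly(n)$ on which $(\bu,\bx(\psi(\by)),\by)$ has a fixed type $q$. This type meets the cost constraints and has $L_U(q)\ge R-\frac1n\log8$. As before, $\nu({\cal E})\le\e^{-nD(q)}$.

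Apply Lemma \ref{lm:bin} to the codewords having joint type $q_{UX}$ with $\bu$. By (\ref{eq:prod}) and (\ref{eq:three}), on ${\cal E}$ we have $g_\alpha\ge\e^{n(\alpha w(q)-\phi_\alpha(q))}$ and $g_1\le3\e^{n(w(q)-\phi_1(q))}$. Each point of ${\cal E}$ has probability $\e^{-nH_q(Y|U)}$ under $\prod_tq(y_t|u_t)$. Therefore
\begin{equation}
|{\cal E}|\le3\exp\big\{n\big[H_q(Y|U)-\phi_1(q)-(\alpha-1)w(q)+\phi_\alpha(q)\big]\big\}. \label{eq:size}
\end{equation}

Let $\tilde q$ minimize $D$ over $\{q'\in\Pi(q):w(q')\ge w(q)\}$. On $\Pi(q)$ we have $D=I-w-H_q(Y|U)$, and $I$ is convex there. The minimax theorem gives
\begin{align*}
\sup_{\alpha\ge1}\{(\alpha-1)w(q)-\phi_\alpha(q)\}
&=\sup_{\alpha\ge1}\min_{q'\in\Pi(q)}\big\{I(q')-w(q')+(\alpha-1)(w(q)-w(q'))\big\}\\
&=D(\tilde q)+H_q(Y|U).
\end{align*}
Substitute this in (\ref{eq:size}). Since $w(q)\le w(\tilde q)$ and $\phi_1(q)=\phi_1(\tilde q)$, we obtain
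\[
\nu({\cal E})=|{\cal E}|\e^{nw(q)}/M\le3\e^{-n(D(\tilde q)+R-I_W(\tilde q))}.
\]
Moreover, $D(\tilde q)\le D(q)$ and $L_U(\tilde q)\ge L_U(q)$, and $\tilde q$ has the same costs as $q$. Thus $\tilde q$ satisfies the constraints of (\ref{eq:Fnf}) up to $O(1/n)$, and
\[
\Pc\le\poly(n)\exp\{-n(D(\tilde q)+[R-I_W(\tilde q)]^+)\}.
\]
Compactness and continuity complete the proof. \done

\begin{Ex}
Take the binary symmetric channel with crossover probability $0.1$, no cost constraint, $R=\log2$ and $T=0$. Every feedback code has $\Pc\le0.9^n$, since no likelihood exceeds that value. Let $U$ be constant, $X$ uniform and $Y=X$. Then $D=-\log0.9$, $I=R$ and $L_U=\log3>R$. So with feedback the exponent is $-\log0.9$.

Without feedback, apply Lemma \ref{lm:bin} to the whole codebook, with $U$ constant and uniform marginals. Here $f_1=2W$ and $f_2=2W^2/0.82$. Together with (\ref{eq:three}), this gives $\Pc\le8\nu({\cal D})\le24\cdot0.82^n$. The symmetric distribution with crossover probability $1/82$ has $L_U=\frac{20}{41}\log9>R$, and its objective value in (\ref{eq:Fnf}) is $-\log0.82$. So without feedback the exponent is $-\log0.82$.
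\end{Ex}

\appendices

\section{Proof of Property \ref{pr:basic}}\label{ap:basic}

With $\theta=q(S=1)$, we have
\begin{align}
D-\rho I={}&-\E_q\log W(Y|X)-(1-\theta)H_q(Y|U,V,X,S=2)\notag\\
&-\theta\big[(1-\rho)H_q(Y|U,X,S=1)+\rho H_q(Y|U,S=1)\big]. \label{eq:expand}
\end{align}
Each weighted negative entropy is a sum of terms $a\log(a/b)$, where $0\le a\le b$ are linear in $q$. Such terms are continuous and convex. This proves part a).

In part b), necessity is clear. For sufficiency, take $(U,X,Y)$ attaining $L_{\max}(\Gamma)$, and set $S=2$ and $V=U$. Now suppose $R+T<L_{\max}(\Gamma)$. Mix this distribution with a small mass at a point where $U=V=X$ is a cheapest letter. Since $\Gamma>\Gamma_0$, the result is strictly feasible. The constraints are linear, so the strictly feasible distributions are dense in the feasible set. They form a relatively open subset of the simplex ${\cal Q}$, in which rational points of full support are dense.

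For part c), let $\bar q$ be the $(X,Y)$ marginal of $q$. Conditioning reduces entropy, so (\ref{eq:expand}) gives $D(q)\ge D(\bar q)$ and $D(q)-I(q)\ge D(\bar q)-I(\bar q)$. Hence $\Ff\ge G$. Next let $q$ attain (\ref{eq:G}). Comparison with $q_X\times q_Y$ gives $D(q)+R-I(q)\le D(q_X\times q_Y)+R$. By (\ref{eq:circ}), $L_U(q^\circ)\ge0$. So $q^\circ$ is feasible when $T\le-R$. \done

\section{Proof of Lemma \ref{lm:bin}}\label{ap:bin}

We need a known fact from majorization theory (see \cite{KMS}), whose short proof we include. Let $Q$ be a positive distribution on $\{1,\dots,d\}$, and let $h$ be a real function on this set. Let ${\cal M}$ be the polytope of nondecreasing functions $h'$ such that
\begin{equation}
\sum_{y\le j}Q(y)h'(y)\ge\sum_{y\le j}Q(y)h(y)\quad\mbox{for all $j$, with equality at }j=d. \label{eq:maj}
\end{equation}
\emph{Then every member of ${\cal M}$ is a convex combination of the conditional expectations $\E_Q[h|{\cal P}]$, where ${\cal P}$ ranges over partitions of $\{1,\dots,d\}$.}

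To prove this, use induction on $d$, and let $h'$ be an extreme point of ${\cal M}$. If (\ref{eq:maj}) is tight for some $j<d$, apply the induction hypothesis on $\{1,\dots,j\}$ and on $\{j+1,\dots,d\}$, and combine the two random partitions independently. Otherwise both functions $h'\pm\epsilon(h'-\E_Qh)$ lie in ${\cal M}$ for small $\epsilon$. Extremality then forces $h'=\E_Qh$, which corresponds to the trivial partition.

Now let $\X=\{0,1\}$, fix $u$, and set $Q=q_{Y|U}(\cdot|u)$. Suppose first that both inputs have positive probability given $u$. Order the support of $Q$ so that $\ell(y)=\log\frac{W(y|1)}{W(y|0)}$ is nondecreasing. Let $h_\alpha(y)=q_\alpha(1|u,y)$. By (\ref{eq:scale}), its log-odds equal $\alpha\ell(y)+\beta_\alpha$ for a constant $\beta_\alpha$.

Thus $h_1$ is nondecreasing, and $h_\alpha-h_1$ has the sign of the nondecreasing function $(\alpha-1)\ell+\beta_\alpha-\beta_1$. The functions $h_\alpha$ and $h_1$ have the same mean under $Q$. So (\ref{eq:maj}) holds with $h=h_\alpha$ and $h'=h_1$. Since $q_\alpha(0|u,\cdot)=1-h_\alpha$, there is one probability vector $(\omega_{\cal P})$ such that, for both $x$,
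\[
f_1(u,x,\cdot)=\sum_{\cal P}\omega_{\cal P}\,\E_Q[f_\alpha(u,x,\cdot)|{\cal P}].
\]
If only one input has positive probability given $u$, then $f_1=f_\alpha=1$ for that input, and the identity is trivial.

Multiply these identities over $t$ and sum over $k$. Since $\bm Y$ has independent coordinates, this expresses $g_1$ as a convex combination of the functions $\E[g_\alpha|{\cal P}]$, where ${\cal P}$ now ranges over product partitions. All these functions are positive. By the convexity of $z\mapsto1/z$, the quantity $\E[g_\alpha/g_1]$ is at most the same convex combination of the numbers
\[
\E\left[\frac{g_\alpha}{\E[g_\alpha|{\cal P}]}\right]=1 .
\]
\done

\end{document}
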